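# Optimal Exponents for Binary Quantized Neural Network Training in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Gao, and Cai showed that binary quantized networks with a fixed number $\alpha$ of inputs and $\omega$ of outputs can be trained in time $|I|^{\alpha\omega+O(1)}$ if all biases are zero, and in time $|I|^{\omega+O(1)}$ if the training inputs form a chain. We prove that both exponents are asymptotically optimal, including their leading constants. Under the Strong Exponential Time Hypothesis, for every $\delta>0$ they cannot be lowered to $(1-\delta)\alpha\omega$ and $(1-\delta)\omega$, provided that both dimensions exceed a sufficiently large power of $\log(\alpha\omega)$. This holds for exact fitting of one fixed training set, on architectures with $n$ neurons, fan-in and fan-out two, and depth at most $n^\delta$. The same reduction shows that finding $k$ disjoint paths in a layered DAG requires time $n^{k-o(k)}$, which matches the algorithm of Fortune, Hopcroft, and Wyllie. The proof makes almost every path of a solution act as a rewritable register of almost $\log n$ bits.

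## 1 Introduction

When training takes polynomial time for fixed input and output dimensions, how large must the degree of the polynomial be? We consider this question in the binary model of Ganian et al. (2026), where the architecture is a given layered DAG and all weights and biases are $0$ or $1$.

Jiang et al. (2026) proved that two restrictions of this problem have solutions made of few input–output paths. On chain-ordered data, $\omega$ paths are enough. Without biases, $\alpha\omega$ paths are enough, one for each input–output pair. Their algorithms follow the paths with tokens and enumerate all joint token positions, so the number of paths becomes the exponent.

There are two reasons to suspect that this enumeration is wasteful. First, the $\alpha\omega$ paths have only $\alpha+\omega$ endpoints, and the more connections the data require, the fewer intersections they forbid. The right exponent might therefore be $O(\alpha+\omega)$. Second, an architecture with $n$ neurons has at most $\sqrt n$ layers of width above $\sqrt n$. A path can obstruct only one neuron per layer, so it is unclear how a token could make use of more than about $\sqrt n$ positions. This leads to our question:

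> *Must a training algorithm pay a factor of almost $n$ for each path in the witness?*

The known lower bounds leave both improvements open. Jiang et al. prove W[1]-hardness by a reduction from edge-disjoint paths in DAGs. Combined with a theorem of Chitnis (2023), it gives an exponent of $\Omega(\omega)$ for $\alpha=\omega$ under the Exponential Time Hypothesis (ETH). For bias-free training, the upper bound is quadratically larger.

We answer the question affirmatively under the Strong Exponential Time Hypothesis (SETH). Unless the dimensions are extremely unbalanced, the optimal exponent of bias-free training is $(1\pm o(1))\alpha\omega$, and that of chain-ordered training is $(1\pm o(1))\omega$ (Theorem 5.1). For the chain-ordered bound $(1-\delta)\omega$, polylogarithmically many inputs and examples suffice. Under ETH, both exponents are optimal up to a constant factor (Corollary 5.3). We also determine the leading term of the exponent for disjoint paths in DAGs (Corollary 5.4). Table 1 compares the bounds.

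All of these results come from one reduction, which has three ingredients. A path stores a word of almost $\log n$ bits, and a constant number of short auxiliary paths read and rewrite the word digit by digit (Lemma 3.4). The gadgets that do this are arranged in high-dimensional cubes, so that each auxiliary path serves many gadgets and cannot skip any (Theorem 4.2). Finally, the auxiliary paths receive their endpoints from a dense graph made of induced matchings. This forces them apart while leaving almost all input–output pairs available for storage (Lemma 4.3).

**Table 1.** Exponents of the running time. The earlier training lower bounds are stated for $\alpha=\omega$. The new ones hold whenever $\min\{\alpha,\omega\}$ grows faster than every power of $\log(\alpha\omega)$.

| Setting | Upper bound | Earlier lower bound | This paper (SETH) |
|---|---|---|---|
| Bias-free | $\alpha\omega+O(1)$ | $\Omega(\omega)$ (ETH) | $(1-o(1))\alpha\omega$ |
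| Chain-ordered | $\omega+O(1)$ | $\Omega(\omega)$ (ETH) | $(1-o(1))\omega$ |
| $k$ disjoint paths in DAGs | $k-0.62$ (randomized) | $\Omega(k)$ (ETH) | $(1-o(1))k$ |
| $k$ disjoint shortest paths in DAGs | $k-0.62$ (randomized) | about $0.4k$ ($k$-Clique) | $(1-o(1))k$ |

**Related work.** Fortune et al. (1980) find $k$ disjoint paths in a DAG in time $O(|E|n^{k-1})$. Cao et al. (2026) recently improved this to expected time $O(|E|+n^{k-0.62})$ for $k\ge3$, also for disjoint shortest paths. The strongest earlier lower bound that we know of is due to Akmal et al. (2024) and, independently, Bentert et al. (2025). They reduce $k$-Clique to $k$ disjoint shortest paths with a quadratic increase in size. Under the $k$-Clique Hypothesis this gives an exponent of about $\mu k/6$, where $\mu<2.372$ is the matrix multiplication exponent.

Several of our tools are borrowed. The two-rail selector in Section 3.2 is essentially that of Slivkins (2010), whose reduction also confines paths to the rows and columns of a grid by monotonicity. We nest his selectors and extend the grid argument to higher dimensions. Splitting the variables of a formula into blocks is standard in SETH reductions (Pătraşcu & Williams, 2010). Routing variables between blocks follows Marx (2010), Karthik et al. (2024), and Curticapean et al. (2025). Graphs made of induced matchings go back to Ruzsa & Szemerédi (1978), with dense constructions by Birk et al. (1993) and Alon et al. (2012). We need only an elementary product construction of this kind.

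## 2 Model and Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary, paths are directed, and *disjoint* means vertex-disjoint.

**Architectures and networks.** An *architecture* is a DAG $G$ with layers $V_0,\dots,V_L$ in which every arc leads from one layer to the next. Its sources are the inputs $s_1,\dots,s_\alpha$ and form $V_0$. Its sinks are the outputs $t_1,\dots,t_\omega$ and form $V_L$. We call $L$ the *depth* and write $n$ for the number of vertices.

A *binary network* assigns a weight $w(uv)\in\{0,1\}$ to each arc and a bias $b(v)\in\{0,1\}$ to each non-input vertex. The arcs with $w(uv)=1$ are called *selected*. Given $x\in\{0,1\}^\alpha$, the activations are $a_{s_i}(x)=x_i$ and
$$
a_v(x)=\mathbf 1\Big[\sum_{uv\in E(G)}w(uv)\,a_u(x)\ge 1+b(v)\Big].
$$

An instance $I$ of 2-QNNT consists of $G$, a multiset $\mathcal D$ of examples in $\{0,1\}^\alpha\times\{0,1\}^\omega$, and an integer $\ell$. It asks whether some binary network errs on at most $\ell$ examples. Its encoding length is $|I|$. *Bias-free* 2-QNNT additionally requires $b\equiv0$. The data are *chain-ordered* if their inputs are totally ordered coordinatewise.

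We use the following results of Jiang et al. (2026, Theorems 3.2, 3.8, and 4.3).

**Theorem 2.1 (Jiang, Gao, and Cai).** *On chain-ordered data, every binary network has the same predictions as some bias-free network on the same architecture in which each vertex has at most one selected in-arc. Chain-ordered instances of both problems can be solved in time $2^{O(\omega\log\omega)}|I|^{\omega+O(1)}$. Bias-free 2-QNNT can be solved in time $2^{O(\alpha^2\omega)}|I|^{\alpha\omega+O(1)}$.*

**Realizable relations.** Let $H$ be any DAG with designated sources $s_1,\dots,s_\alpha$ and sinks $t_1,\dots,t_\omega$, all distinct. We again call them inputs and outputs. A relation $R\subseteq[\alpha]\times[\omega]$ is *realizable* on $H$ if arcs can be selected so that $s_i$ reaches $t_j$ along selected arcs exactly when $(i,j)\in R$. We call $R$ *functional* if each $j$ occurs in at most one pair, and a *matching* if each $i$ does as well. Let $F_R(x)_j=\bigvee_{i:(i,j)\in R}x_i$, and let $e_i$ be the $i$-th unit vector.

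The next two lemmas are routine variants of arguments of Jiang et al. and are proved in Appendix A.

**Lemma 2.2 (Data that prescribe a relation).** *Let $G$ be an architecture.*

*(a) Some bias-free network on $G$ fits $\{(e_i,F_R(e_i)):i\in[\alpha]\}$ if and only if $R$ is realizable.*

*(b) Let $R$ be functional and $\xi_i=e_1+\dots+e_i$. Some network on $G$ fits the chain $\{(\xi_i,F_R(\xi_i)):i\in[\alpha]\}$ if and only if $R$ is realizable. This holds with and without biases.*

**Lemma 2.3 (Normalization).** *Suppose that $H$ has $e\ge2$ arcs, that its paths have at most $\lambda$ arcs, and that every input and output lies on an input–output path. In time near-linear in the input and output size, one can construct an architecture with the same realizable relations that has in- and out-degree at most two, depth $O(\lambda\log e)$, and $O(e\lambda\log e)$ vertices. It contains every vertex of $H$ that lies on an input–output path.*

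**Hypotheses.** We write $\nu$ for the number of variables of a formula. A $q$-CNF has at most $q$ literals per clause. ETH states that 3-SAT has no $O(2^{c_0\nu})$ algorithm for some $c_0>0$. SETH states that for every $\eta>0$ there is a $q\ge3$ such that $q$-SAT has no $O(2^{(1-\eta)\nu})$ algorithm (Impagliazzo & Paturi, 2001).

**Lemma 2.4 (Sparsification; Impagliazzo et al., 2001; Calabro et al., 2006).** *For all $q$ and $\varepsilon>0$ there is an integer $\Delta$ with the following property. In time $2^{\varepsilon\nu}\nu^{O(1)}$, a $q$-CNF can be written as a disjunction of at most $2^{\varepsilon\nu}$ $q$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

## 3 Shallow Architectures: One Path Stores One Word

We first express satisfiability as a sequence of operations on pairs of registers. We then implement one operation by a shallow DAG whose size is almost linear in the number of values of a register.

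### 3.1 Register Formulas

**Definition 3.1 (Register formula).** Let $K$ be even. A *register formula* with $K$ registers, $T$ rounds, and word length $B$ has a word $z_{\tau,\rho}$ of $B$ Boolean variables for every $0\le\tau\le T$ and $\rho\in[K]$. Each round $\tau\in[T]$ partitions the registers into pairs. Each pair $\{\rho,\rho'\}$ carries a $q$-CNF, called an *operation*, on the *old words* $z_{\tau-1,\rho},z_{\tau-1,\rho'}$ and the *new words* $z_{\tau,\rho},z_{\tau,\rho'}$. The register formula is the conjunction of all operations.

**Lemma 3.2 (Few rounds suffice).** *Let $q\ge2$, and let $\varphi$ be a $q$-CNF with $\nu$ variables, each occurring in at most $\Delta$ clauses. Let $K\ge2$ be even, $B\ge\nu/K+q$, and $T\ge q\Delta\lceil\log K\rceil^2$. In polynomial time one can construct a register formula with these parameters that is satisfiable if and only if $\varphi$ is.*

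The proof, given in Appendix B, moves the variables through a sorting network until each clause has appeared inside one register. It is essential that the total memory $KB$ need only exceed $\nu$ by an additive constant when $K$ is fixed.

### 3.2 Broadcasting a Word

The following gadget forces several paths to agree on a word. A single selector for all $N$ words would have depth $\Omega(N)$, and layering it would square its size. We instead select one digit at a time. The path that selects a digit also steers the paths that select the later digits.

Let $\Omega=\Omega_1\times\dots\times\Omega_r$, where each $\Omega_h$ is finite, nonempty, and ordered, and let $p\ge1$. The *broadcast gadget* has *passengers* $0,\dots,p$ and *guards* $g_1,\dots,g_r$. For $0\le h\le r$, let $X_h$ be the ordered list
$$
X_h=(0,1,\dots,p,\,g_{h+1},\dots,g_r).
$$
There is a vertex $v(x,y)$ for every prefix $y\in\Omega_1\times\dots\times\Omega_h$ and every $x\in X_h$. We call $v(x,\emptyset)$ the *root* of $x$. The vertices $v(x,z)$ with $z\in\Omega$ are the *ports* of passenger $x$. There are also vertices $f_1,\dots,f_r$.

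For every $h\in[r]$ and every prefix $y$ of length $h-1$, we add a *selector* on fresh vertices. It contains two paths, called *rails*, each consisting of one block for every $a\in\Omega_h$, in order.

- Block $a$ of the *upper rail* is a vertex $u_a$ followed by the vertices $u_{a,x}$, $x\in X_h$, in order.
- Block $a$ of the *lower rail* consists of the vertices $\bar u_{a,x}$, $x\in X_h$, in order, followed by a vertex $\bar u_a$.
- The *cross arcs* are the *rungs* $u_{a,x}\to\bar u_{a,x}$ and the *jumps* $u_a\to\bar u_a$.
- For all $a\in\Omega_h$ and $x\in X_h$, there are arcs $v(x,y)\to u_{a,x}$ and $\bar u_{a,x}\to v(x,ya)$.
- There are arcs from $v(g_h,y)$ to the first vertex of the upper rail and from the last vertex of the lower rail to $f_h$.

The gadget is acyclic and has $O(r(p+r)|\Omega|)$ vertices and arcs. A path visits at most one selector for each $h$, so it has $O((p+r)\sum_h|\Omega_h|)$ arcs.

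**Lemma 3.3 (Broadcast).**

*(i) For every $z\in\Omega$ there are disjoint paths from the root of $g_h$ to $f_h$, for $h\in[r]$, and from the root of $x$ to $v(x,z)$, for $0\le x\le p$.*

*(ii) Let $\mathcal P$ consist of disjoint paths from the root of $g_h$ to $f_h$, for $h\in[r]$, and from the root of $x$ to an arbitrary port, for $x\in[p]$. Then there is a $z\in\Omega$ such that the path of each $x\in[p]$ ends at $v(x,z)$. Moreover, every path from the root of passenger $0$ to a port that avoids $\mathcal P$ ends at $v(0,z)$.*

*Proof.* (i) In the selector of $(z_1,\dots,z_{h-1})$, guard $g_h$ follows the upper rail, takes the jump of block $z_h$, and follows the lower rail. This leaves all rungs of that block free, and each $x\in X_h$ takes its own.

(ii) Let $Q$ be any path as in the last sentence, if one exists, and regard it as the path of passenger $0$. We determine $z$ from $\mathcal P$ digit by digit. Assume that, for some $y$ of length $h-1$, the path of every $x\in X_{h-1}$ visits $v(x,y)$. This is true for $h=1$.

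The path of $g_h$ enters the selector of $y$ at the start of the upper rail. No vertex $v(x,ya)$ reaches $f_h$, so this path stays on the rails and uses exactly one cross arc $c$. It occupies the upper rail up to the tail of $c$ and the lower rail from the head of $c$ onward.

The path of each $x\in X_h$ also enters the upper rail and must use a cross arc $c'$. The tail of $c'$ lies after the tail of $c$, while its head lies before the head of $c$. Two cross arcs are ordered in this way only if $c$ is the jump of some block $a$ and $c'$ is a rung of the same block. Since passenger $1$ has a path, $c$ is such a jump. Put $z_h=a$; this value does not depend on $Q$.

The path of $x$ enters the upper rail after $u_a$ and no later than the tail of $c'$. Hence it enters at $u_{a,x}$. The next vertex of that rail either lies outside block $a$ or is $u_{a,x'}$, where $x'$ is the successor of $x$ in $X_h$. In the latter case $x'\neq0$, so the vertex is occupied by a path of $\mathcal P$. Thus every $x$ takes its own rung to $\bar u_{a,x}$. The next vertex of the lower rail is $\bar u_{a,x'}$ or $\bar u_a$, and it is occupied by $x'$ or by $g_h$. The path of $x$ therefore continues to $v(x,ya)$, which completes the induction. ∎

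We call $z$ the *value* of the gadget. An *emitter* is a broadcast gadget, and a *receiver* is a broadcast gadget with all arcs reversed. Lemma 3.3 applies to receivers after reversing the paths.

### 3.3 Modules

Fix $r\ge q$ and suppose that $r$ divides $B$. Split each word into $r$ *digits* of $B/r$ bits, and put
$$
N=2^B,\qquad D=2^{B/r}.
$$
Let $\psi$ be an operation with old words $z_1,z_2$ and new words $z'_1,z'_2$. Let $\mathcal S$ be the family of all $q$-element subsets of their $4r$ digit positions. For $S\in\mathcal S$, let $\Omega_S$ consist of the assignments to the digits in $S$ that satisfy every clause of $\psi$ contained in those digits. Each clause is contained in some $S$. Hence four words satisfy $\psi$ exactly when, for every $S$, their restriction to $S$ lies in $\Omega_S$. We assume that all $\Omega_S$ are nonempty, since otherwise $\psi$ is unsatisfiable.

The *module* of $\psi$ contains four groups of gadgets:

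1. for each $S\in\mathcal S$, an emitter $\mathsf{Guess}_S$ with the single factor $\Omega_S$ and $p=3$;
2. for $c\in\{1,2\}$, a receiver $\mathsf{Read}_c$ with one factor for each digit of $z_c$ and $p=|\mathcal S|$;
3. for $c\in\{1,2\}$, an emitter $\mathsf{Write}_c$ with one factor for each digit of $z'_c$ and $p=|\mathcal S|$;
4. for each $S\in\mathcal S$, a receiver $\mathsf{Check}_S$ with the single factor $\Omega_S$ and $p=3$.

The value of each gadget is thus an assignment to some digit positions. For each $S$ we create five *links*:
$$
(\mathsf{Guess}_S,\mathsf{Check}_S),\qquad(\mathsf{Guess}_S,\mathsf{Read}_c),\qquad(\mathsf{Write}_c,\mathsf{Check}_S)\qquad(c=1,2).
$$
Each link owns a passenger $x\ge1$ of its emitter and a passenger $x'\ge1$ of its receiver, and every nonzero passenger is owned exactly once. We add an arc from the emitter's port $v(x,y)$ to the receiver's port $v(x',y')$ whenever $y$ and $y'$ agree on their common digit positions.

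Passenger $0$ carries the register. For $c=1,2$, we add an arc from its root in $\mathsf{Read}_c$ to its root in $\mathsf{Write}_c$. Its ports in these two gadgets are the *in-ports* $\mathrm{in}(c,z)$ and the *out-ports* $\mathrm{out}(c,z)$, respectively.

Finally, we designate *auxiliary pairs* of vertices. A guard $g_h$ contributes the pair consisting of its root and $f_h$, in this order for an emitter and in reverse order for a receiver. A link contributes the root of its emitter passenger and the root of its receiver passenger. We number these pairs as $(\sigma_d,\sigma'_d)$, $d\in[J]$, where
$$
J=4r+7\binom{4r}{q}.
$$
In particular, $J$ does not depend on $B$ or $\psi$.

**Lemma 3.4 (Module).** *For fixed $q$ and $r$, the module is a DAG with $O(ND^q)$ vertices and arcs whose paths have $O(D^q)$ arcs. It has the following properties.*

*(i) If $(z_1,z_2,z'_1,z'_2)$ satisfies $\psi$, then there are $J+2$ disjoint paths that join $\sigma_d$ to $\sigma'_d$, for $d\in[J]$, and $\mathrm{in}(c,z_c)$ to $\mathrm{out}(c,z'_c)$, for $c=1,2$.*

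*(ii) Let $\mathcal P$ consist of disjoint paths joining the $J$ auxiliary pairs. Then $\psi$ has a satisfying tuple $(z_1,z_2,z'_1,z'_2)$ such that every path from an in-port to an out-port that avoids $\mathcal P$ runs from $\mathrm{in}(c,z_c)$ to $\mathrm{out}(c,z'_c)$ for some $c$.*

*Proof.* Arcs between gadgets lead from an earlier group to a later one. The module is therefore acyclic, and no path re-enters a gadget. The bounds follow from $|\Omega_S|\le D^q\le N$.

(i) Apply Lemma 3.3(i) to each gadget, using the appropriate restriction of the tuple as its value. Join the resulting paths by link arcs and by the two arcs between roots. Discard the paths of passenger $0$ in $\mathsf{Guess}_S$ and $\mathsf{Check}_S$.

(ii) Each guard path stays in its gadget. An emitter can be left only at a port, and a receiver can be entered only at a port. So the path of a link has an initial segment from a root to a port of its emitter, and a final segment from a port to a root of its receiver. Lemma 3.3(ii) now applies to every gadget and gives it a value.

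Consider a link with passengers $x,x'$ whose gadgets have values $y,y'$. Its path leaves the emitter at $v(x,y)$. All arcs leaving this port lead directly into the receiver of the link, which the path must enter at $v(x',y')$. Thus $y$ and $y'$ agree on their common positions.

Let $z_c$ and $z'_c$ be the values of $\mathsf{Read}_c$ and $\mathsf{Write}_c$. For each $S$, the gadgets $\mathsf{Guess}_S$ and $\mathsf{Check}_S$ have the same value in $\Omega_S$, and this value agrees with all four words. The words therefore satisfy $\psi$.

A path from an in-port of $\mathsf{Read}_c$ to an out-port uses the only arc leaving $\mathsf{Read}_c$, which joins the two roots of passenger $0$. It then ends in $\mathsf{Write}_c$, since no other out-ports are reachable from there. If it avoids $\mathcal P$, the last assertion of Lemma 3.3(ii), applied to both gadgets, identifies its ends as $\mathrm{in}(c,z_c)$ and $\mathrm{out}(c,z'_c)$. ∎

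Part (ii) does not assume that the two register paths avoid each other. This matters because a dense reachability relation cannot keep all of its paths apart.

## 4 Exact Reachability: One Register for Almost Every Pair

A register formula has $TK/2$ operations. Giving each auxiliary pair its own input–output path would use $JTK/2$ auxiliary paths for only $K$ registers. We now reduce this overhead to a small fraction of $K$.

### 4.1 Sharing the Auxiliary Paths

Let $\Phi$ be a register formula with $K=2m^J\gamma$ registers, where $m$ and $\gamma$ are positive integers. Take one module for each operation. Divide the $K/2$ modules of each round arbitrarily into $\gamma$ *cubes*, and index the modules of each cube by $[m]^J$. A *line of direction $d$* consists of $m$ modules of one cube that differ only in coordinate $d$, ordered by that coordinate. Each cube has
$$
M=Jm^{J-1}
$$
lines. A *strand* is a register or a line. Two distinct strands are *independent* if both are registers, or if they are lines in different cubes of the same round.

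**Definition 4.1 (Addressing).** An *addressing* assigns distinct pairs $(i(\pi),j(\pi))\in[\alpha]\times[\omega]$ to the strands $\pi$. Its *image* $R$ is the set of assigned pairs, and it must satisfy
$$
\pi\ne\pi'\ \text{ and }\ (i(\pi),j(\pi'))\in R\quad\Longrightarrow\quad \pi\text{ and }\pi'\text{ are independent}.\tag{1}
$$

We name a line by its round, its cube, and its position in $[m]^J$. An addressing can then be chosen from the numerical parameters alone, without knowing $\Phi$.

Given an addressing, we build a DAG $H$ from the modules, the inputs $s_i$, the outputs $t_j$, and the following arcs.

- For a line $\pi$ of direction $d$, join $\sigma'_d$ in each module to $\sigma_d$ in the next module of the line. Add an *entry arc* from $s_{i(\pi)}$ to $\sigma_d$ in the first module, and an *exit arc* from $\sigma'_d$ in the last module to $t_{j(\pi)}$.
- For a register $\pi$, a round $\tau<T$, and a word $z$, join the out-port of $\pi$ for $z$ in round $\tau$ to its in-port for $z$ in round $\tau+1$. Add *entry arcs* from $s_{i(\pi)}$ to all its in-ports in round $1$, and *exit arcs* from all its out-ports in round $T$ to $t_{j(\pi)}$.
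- For every $(i,j)\notin R$, add a *dummy arc* $s_i\to t_j$. These arcs only keep unused inputs and outputs attached to the graph.

Every arc between modules either leads to the next round or increases one coordinate within a cube. Hence $H$ is acyclic, and no path joins two different cubes of the same round.

**Theorem 4.2 (Realizability is satisfiability).** *The relation $R$ is realizable on $H$ if and only if $\Phi$ is satisfiable.*

*Proof.* Suppose that $\Phi$ is satisfiable. Apply Lemma 3.4(i) in every module and concatenate the paths along each strand $\pi$. This gives a path from $s_{i(\pi)}$ to $t_{j(\pi)}$ for every $\pi$. These paths share only inputs and outputs, which are sources and sinks. Their union therefore realizes $R$.

Conversely, fix a selection of arcs that realizes $R$. For each strand $\pi$, choose a selected path $P_\pi$ from $s_{i(\pi)}$ to $t_{j(\pi)}$. If $P_\pi$ meets $P_{\pi'}$, then $s_{i(\pi)}$ reaches $t_{j(\pi')}$. By (1), the paths of distinct lines in one cube are therefore disjoint, and each register path avoids all line paths.

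*Ends of the paths.* The path $P_\pi$ is not a dummy arc. It begins with an entry arc of some strand $\pi_1$ and ends with an exit arc of some strand $\pi_2$, where
$$
(i(\pi_1),j(\pi_2))=(i(\pi_1),j(\pi))=(i(\pi),j(\pi))\in R.
$$
By (1), each of $\pi_2$ and $\pi$ is equal to or independent of $\pi_1$. In particular, $\pi_1$ is a register exactly when $\pi$ is. Since addresses are distinct, $\pi_1=\pi_2$ implies $\pi_1=\pi$.

*Lines.* Let $\pi$ be a line of direction $d$. Then $\pi_1$ is a line. No path leads to a different cube of its round, so $\pi_2$ is not independent of $\pi_1$. Hence $\pi_1=\pi_2=\pi$.

Thus $P_\pi$ leads from the first module of $\pi$ to the last. It cannot advance the round or increase a coordinate other than $d$, because neither change can be undone. It therefore uses exactly the connecting arcs of $\pi$ between modules, and it joins $\sigma_d$ to $\sigma'_d$ in every module of $\pi$.

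Each module lies on one line of each direction. Its auxiliary pairs are consequently joined by disjoint paths, and Lemma 3.4(ii) gives it a tuple that satisfies its operation.

*Registers.* Let $\pi$ be a register. Then $P_\pi$ enters round $1$ at an in-port of the register $\pi_1$. All vertices $\sigma'_d$ lie on line paths, so $P_\pi$ can leave a module only through an out-port. By Lemma 3.4(ii), it stays in register $\pi_1$ throughout all rounds. Hence $\pi_2=\pi_1=\pi$.

By the same lemma, in each module $P_\pi$ uses the two ports prescribed by that module's tuple. The arcs between rounds preserve the word. So the new word of $\pi$ in round $\tau$ equals its old word in round $\tau+1$. This holds for every register, and the tuples combine into a satisfying assignment of $\Phi$. ∎

### 4.2 Addresses From Induced Matchings

If $K$ is close to $\alpha\omega$, there can still be far more lines than inputs and outputs. Condition (1) asks that the addresses of each cube form an induced matching in $R$. We pack these matchings into a small fraction of the inputs and outputs.

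**Lemma 4.3 (Economical addressings).** *Let $0<\varepsilon\le1/6$ and $m=\lceil 8J^2T^2/\varepsilon^2\rceil^J$. Suppose that*
$$
\min\{\alpha,\omega\}\ge T(2M)^{\log(2J)}/\varepsilon.\tag{2}
$$

*(a) If $K\le(1-2\varepsilon)\alpha\omega$, there is an addressing.*

*(b) If $K\le(1-2\varepsilon)\omega$, there is an addressing whose image is functional.*

*(c) If $K\le(1-2\varepsilon)\min\{\alpha,\omega\}$, there is an addressing whose image is a matching.*

*Proof.* The number of lines is $TM\gamma=TJK/(2m)\le\varepsilon K$, so there are at most $(1+\varepsilon)K$ strands. For (c), give each strand its own input and its own output.

For (b), give each strand its own output. Let all registers share one input. For each round and each of the $M$ line positions, let the corresponding lines of all cubes share one further input. This uses $1+TM\le\alpha$ inputs. Now $(i(\pi),j(\pi'))\in R$ implies $i(\pi)=i(\pi')$, which gives (1).

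For (a), put $\theta=2J$, $\kappa=\lceil\log M\rceil$, and $W=[\theta]^\kappa$. Call $(x,y)\in W\times W$ an *edge* if $x_h\ne y_h$ for all $h$. Its *type* is the sequence of unordered pairs $(\{x_h,y_h\})_{h\in[\kappa]}$. Each type has $2^\kappa\ge M$ edges. If $(x,y)$ and $(x',y')$ are distinct edges of the same type, then $(x'_h,y'_h)=(y_h,x_h)$ for some $h$. Hence $(x,y')$ is not an edge.

Let
$$
A=\Big\lfloor\frac{\varepsilon\alpha}{T|W|}\Big\rfloor,\qquad A'=\Big\lfloor\frac{\varepsilon\omega}{T|W|}\Big\rfloor .
$$
Since $|W|\le(2M)^{\log(2J)}$, both fractions are at least one by (2). Therefore
$$
AA'\ge\frac{\varepsilon^2\alpha\omega}{4T^2|W|^2}.
$$
Bernoulli's inequality gives $1-1/\theta\ge2^{-1/J}$. Using $2^\kappa\le2M=2Jm^{J-1}$, the number of types is
$$
|W|^2\Big(\frac{1-1/\theta}{2}\Big)^{\kappa}
\ \ge\ \frac{|W|^2}{(2M)^{1+1/J}}
\ \ge\ \frac{|W|^2\,m^{1/J}}{4J^2m^J}
\ \ge\ \frac{2T^2|W|^2}{\varepsilon^2m^J}.
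$$
So there are at least $\alpha\omega/(2m^J)\ge\gamma$ triples consisting of a type, an $a\in[A]$, and an $a'\in[A']$.

For each round, reserve separate inputs indexed by $W\times[A]$ and separate outputs indexed by $W\times[A']$. Assign distinct triples to the cubes of the round. Within a cube, assign distinct edges of its type to its lines. A line with edge $(x,y)$ receives the address $((x,a),(y,a'))$, where $a,a'$ come from the triple of its cube. These addresses are distinct because an edge determines its type.

At least $(1-\varepsilon)\alpha$ inputs and $(1-\varepsilon)\omega$ outputs remain unreserved. They form at least $K$ pairs, and we assign distinct ones to the registers.

To verify (1), suppose that $\pi\neq\pi'$ and $(i(\pi),j(\pi'))\in R$. By the reservation, the strands are both registers or both lines of one round. In the second case, their edges $(x,y)$ and $(x',y')$ are such that $(x,y')$ is an edge. Thus they are not distinct edges of one type, and the lines lie in different cubes. ∎

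## 5 Tight Lower Bounds

Call $(\alpha,\omega)$ *$C$-balanced* if $\alpha,\omega\ge2$ and
$$
\min\{\alpha,\omega\}\ge(\log(\alpha\omega))^C.
$$
For large $\omega$, this includes every $\alpha$ between $(2\log\omega)^C$ and $\omega$. Some condition on the dimensions is necessary, since training with one input is polynomial for all $\omega$ (Jiang et al., 2026).

**Theorem 5.1 (Main lower bound).** *Assume SETH. For every $\delta>0$ there is a $C$ such that the following hold for every fixed $C$-balanced pair of dimensions $(\alpha,\omega)$.*

*(a) Bias-free 2-QNNT cannot be solved in time $O(|I|^{(1-\delta)\alpha\omega})$.*

*(b) On chain-ordered data, neither 2-QNNT nor bias-free 2-QNNT can be solved in time $O(|I|^{(1-\delta)\omega})$.*

*Each statement holds even for $\ell=0$, one fixed training set of $\alpha$ examples, and architectures with in- and out-degree at most two and depth at most $n^\delta$.*

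We derive the theorem and its corollaries from one unconditional statement.

**Proposition 5.2 (The reduction).** *For all $q\ge3$ and $0<\varepsilon\le1/6$ there is a $C$ with the following property. Let $(\alpha,\omega)$ be $C$-balanced, and consider one of three cases:*

$$
\text{(a) } k=\alpha\omega;\qquad\text{(b) } k=\omega;\qquad\text{(c) } k=\alpha=\omega.
$$

*There is a relation $R\subseteq[\alpha]\times[\omega]$, functional in case (b) and a matching in case (c), for which the following implication holds. Suppose that realizability of $R$ can be decided in time $O(|I|^{ck})$, where $1/k\le c\le1$, on architectures with in- and out-degree at most two and depth at most $n^\varepsilon$. Then $q$-SAT can be solved in time $2^{(c+9\varepsilon)\nu}\nu^{O(1)}$.*

*Proof.* *Parameters.* Take $\Delta$ from Lemma 2.4 and set
$$
r=\lceil3q/\varepsilon\rceil,\qquad T=q\Delta\lceil\log(\alpha\omega)\rceil^2.
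$$
Define $J$ as in Section 3.3, and $m$ and $M$ as in Section 4. The numbers $\Delta,r,J$ depend only on $q$ and $\varepsilon$. Hence $2m^J/\varepsilon$ and the right-hand side of (2) are bounded by a fixed polynomial in $\log(\alpha\omega)$. Since $\log(\alpha\omega)\ge2$, we can choose $C=C(q,\varepsilon)$ so that both are at most $(\log(\alpha\omega))^C$.

For a $C$-balanced pair, (2) then holds and $2m^J\le\varepsilon k$. Let $K$ be the largest multiple of $2m^J$ not exceeding $(1-2\varepsilon)k$, so that
$$
K\ge(1-3\varepsilon)k.
$$
Let $R$ be the image of the addressing from the corresponding case of Lemma 4.3. All of these choices are independent of the formula to be solved, and we treat them as constants.

*Construction.* Given a $q$-CNF, apply Lemma 2.4. Let $B$ be the least multiple of $r$ with $B\ge\nu/K+q$, so that $N=2^B=\Theta(2^{\nu/K})$. Convert each sparse formula into a register formula $\Phi$ by Lemma 3.2, and build the DAG $H$ of Section 4.1.

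If some set $\Omega_S$ is empty, then $\Phi$ is unsatisfiable and we discard it. We do the same if some input or output lies on no input–output path. Such a vertex has no dummy arc and so occurs in a pair of $R$, which means that $R$ is not realizable. In all other cases, Lemma 2.3 turns $H$ into an architecture $G$. By Theorem 4.2, $R$ is realizable on $G$ exactly when $\Phi$ is satisfiable.

*Size.* The number of modules is constant. Thus $H$ has $O(ND^q)$ arcs and its paths have $O(D^q)$ arcs, where $D^q=N^{q/r}\le N^{\varepsilon/3}$. So $G$ has $O(N^{1+2\varepsilon/3}\log N)$ vertices and depth $O(N^{\varepsilon/3}\log N)$. Its encoding length and its construction time are $O(N^{1+\varepsilon})$.

By Lemma 3.3(i), every in-port of round $1$ lies on an input–output path, so $n\ge N$. The depth is therefore at most $n^\varepsilon$ once $\nu$ exceeds a constant. Smaller formulas are solved directly.

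*Running time.* Since $ck\ge1$, constructing and solving one instance takes time $O(N^{(1+\varepsilon)ck})$. For $\varepsilon\le1/6$ and $c\le1$,
$$
\frac{(1+\varepsilon)ck}{K}\le\frac{1+\varepsilon}{1-3\varepsilon}\,c\le c+8\varepsilon.
$$
Each instance thus costs $O(2^{(c+8\varepsilon)\nu})$, and there are at most $2^{\varepsilon\nu}$ of them. ∎

*Proof of Theorem 5.1.* We may assume $\delta\le1/2$. By SETH, choose $q$ such that $q$-SAT has no $O(2^{(1-\delta/3)\nu})$ algorithm. Apply Proposition 5.2 with $\varepsilon=\delta/18$, in case (a) or (b). Lemma 2.2 turns $R$ into a fixed training set of $\alpha$ examples, which is chain-ordered in case (b).

A training algorithm with the stated running time would decide realizability with $c=1-\delta$. It would therefore solve $q$-SAT in time $2^{(1-\delta/2)\nu}\nu^{O(1)}$, contrary to the choice of $q$. ∎

**Corollary 5.3 (Lower bounds under ETH).** *Assume ETH. There are constants $c,C>0$ such that, for every fixed $C$-balanced pair, bias-free training has no $O(|I|^{c\alpha\omega})$ algorithm and chain-ordered training has no $O(|I|^{c\omega})$ algorithm.*

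*Proof.* Let $c_0\le1$ be as in ETH. Apply Proposition 5.2 and Lemma 2.2 with $q=3$, $c=c_0/3$, and $\varepsilon=c_0/27$. Enlarge $C$ so that $2^C\ge1/c$, which ensures $ck\ge1$. Either algorithm would solve 3-SAT in time $2^{2c_0\nu/3}\nu^{O(1)}$. ∎

In particular, ETH excludes time $f(\alpha+\omega)\,|I|^{o((\alpha+\omega)^2)}$ for bias-free training, for every function $f$.

**Corollary 5.4 (Disjoint paths).** *Assume SETH. For every $\delta>0$ and every sufficiently large fixed $k$, none of the following problems with $k$ terminal pairs can be solved in time $O(n^{(1-\delta)k})$, even on unweighted graphs of maximum total degree four:*

1. *vertex-disjoint paths, and vertex-disjoint shortest paths, in layered DAGs;*
2. *arc-disjoint paths in layered DAGs;*
3. *vertex-disjoint shortest paths in undirected graphs.*

*Proof.* Choose $q$ and $\varepsilon$ as in the proof of Theorem 5.1, and use case (c) of Proposition 5.2. The pair $(k,k)$ is $C$-balanced for large $k$.

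A matching $R$ is realizable exactly when its pairs can be joined by disjoint paths, because an intersection would create a connection outside $R$. Add isolated paths of length $L$ to obtain exactly $k$ pairs. In a layered DAG, every path is a shortest path between its ends. This proves the first claim. Splitting every vertex into an arc proves the second.

For the third, reject if some terminal pair has no directed path, and otherwise forget the directions. Every pair then has distance $L$, and its shortest paths are exactly its former directed paths. ∎

All reductions are deterministic. The same bounds therefore hold for bounded-error algorithms under the randomized versions of the hypotheses.

## 6 Discussion and Open Problems

For bias-free and chain-ordered training with balanced dimensions, the number of paths in the witnesses of Jiang et al. is, under SETH, also the leading term of the optimal exponent. Neither layering nor the small number of endpoints saves a constant fraction of it. Our proof leaves the following questions unanswered.

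1. *Very unbalanced dimensions.* Jiang et al. also solve two-input training with biases in time $2^{O(\omega)}|I|^{2\omega+O(1)}$. Is the coefficient $2$ optimal? Our reduction uses separate inputs for each round, so it does not cover constant $\alpha$.
2. *Lower-order terms.* Can disjoint paths in DAGs be solved with exponent $k-g(k)$ for an unbounded function $g$? Under SETH, Corollary 5.4 forces $g(k)=o(k)$.
3. *Smaller depth.* The hard architectures have depth at most $n^\delta$. What are the optimal exponents at polylogarithmic depth?

## A Proofs for the Preliminaries

*Proof of Lemma 2.2.* Without biases, each non-input vertex computes the disjunction of its selected in-neighbors. By induction over the layers, a bias-free network with reachability relation $R'$ computes $F_{R'}$. This gives the "if" direction of both parts. It also completes (a), because $F_{R'}(e_i)_j=1$ exactly when $(i,j)\in R'$.

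For (b), suppose that some network fits the chain. By Theorem 2.1, we may assume that it is bias-free and that every vertex has at most one selected in-arc. Its reachability relation $R'$ is then functional. Every coordinate of $F_{R'}$ and of $F_R$ is one of $0,x_1,\dots,x_\alpha$. These functions are pairwise distinct on the chain, since $x_i$ first equals one at $\xi_i$. Hence $R'=R$. ∎

*Proof of Lemma 2.3.* Delete all vertices that lie on no input–output path. This preserves the realizable relations, and afterwards the sources and sinks are exactly the inputs and outputs.

Subdivide each arc $a$ by a vertex $z_a$. For each original vertex $v$, replace its incoming arcs by a balanced binary in-tree with root $v$ whose leaves are the corresponding vertices $z_a$. Replace its outgoing arcs by a balanced binary out-tree in the same way. The result has $O(e)$ arcs, in- and out-degree at most two, and longest path length $L=O(\lambda\log e)$.

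Put every output in layer $L$. Put every other vertex in the layer given by the length of a longest path ending there. Subdivide the arcs that skip layers. This yields an architecture $G$ with $O(eL)$ vertices.

Each retained arc $a=uv$ of $H$ corresponds to one path from $u$ through $z_a$ to $v$. Every path of $G$ between original vertices is a concatenation of such paths. Given a selection in $H$, select all arcs of $G$ except those entering a vertex $z_a$ with $a$ unselected. Given a selection in $G$, select $a$ in $H$ exactly when its entire path is selected. Both translations preserve input–output reachability. ∎

## B Proof for Register Formulas

*Proof of Lemma 3.2.* A clause shares variables with at most $q(\Delta-1)$ other clauses. Greedy coloring partitions the clauses into $q\Delta$ classes, possibly empty, such that the clauses of each class have pairwise disjoint variable sets.

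Add dummy variables until there are $KB$ variables. A *placement* assigns exactly $B$ variables to each register, where they are stored in a fixed order.

*Placing one class.* Every class has a placement in which each of its clauses lies within one register. To find it, insert the variable sets of the clauses one after another, and close the current register when the next set does not fit. A closed register contains more than $B-q\ge\nu/K$ original variables. Fewer than $K$ registers are therefore closed, and the procedure succeeds. Fill the free positions with the remaining variables.

*Changing the placement.* Given two placements, form a bipartite multigraph with one edge for each variable, joining its old register to its new register. This graph is $B$-regular. By Kőnig's edge-coloring theorem, it splits into $B$ perfect matchings, which can be found in polynomial time. Each matching is a set of $K$ variables, one in each register, with distinct destinations.

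There is a sorting network on $K$ wires with at most $\lceil\log K\rceil^2$ levels of disjoint comparators (Batcher, 1968). Run it on each of the $B$ sets, using the destinations as keys. After every level, each register holds one variable from each set, so we again have a placement. After the last level we have the desired one.

Each level becomes one round. Pair the registers according to the comparators, and pair the unused registers arbitrarily. Every variable stays within its pair during the round. The operation of a pair states, for each of its $2B$ variables, that the bit holding it after the round equals the bit holding it before. Each such equality consists of two clauses of width two.

*The formula.* Start from any placement and move successively to the placements of the $q\Delta$ classes. In the last round of each move, add every clause of the class to the operation containing its register, written in terms of the new bits.

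The equalities force every variable to keep one value throughout, and every clause of $\varphi$ is imposed on these values. The register formula is thus satisfiable exactly when $\varphi$ is. It has at most $q\Delta\lceil\log K\rceil^2$ rounds, and we append rounds without clauses to reach $T$. ∎
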